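# Efficient Learning of Truncated and Censored Cox Models When the Baseline Hazard and the Truncation Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival data often enter a study with a probability that depends on the survival time itself. Zilberstein, Anagnostides, Kilic, and Sandholm (2026) showed that stochastic gradient descent recovers Cox regression coefficients from such data if the baseline hazard and the truncation mechanism are both known. They also showed that the likelihood can have spurious local minima when the baseline is unknown. We remove both requirements. For bounded risk scores and truncation to $K$ unknown intervals with unknown retention probabilities, a polynomial-time algorithm estimates $d$ coefficients from $n$ samples with mean squared error $O(K^6(d+\log n)/n)$ in the covariance norm. It needs no smoothness of the baseline and no model for the covariates or for their effect on censoring. The dependence on $d$ and $n$ is minimax optimal when $d\ge\log n$. We obtain the same dependence for an arbitrary unknown retention function, under an identifiability condition that cannot be dropped.

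## 1 Introduction

A predictive model inherits the selection process that produced its training data. In survival analysis, selection often depends on the very outcome being predicted: a patient is recorded only after surviving long enough, or only if an event occurs within a reporting window. This *outcome-dependent truncation* biases ordinary Cox regression. It usually comes together with right censoring, and the analyst may not know how it operated.

**Example 1 (An undocumented registry).** Suppose that a registry is assembled from several older studies. Each recorded some fraction of the patients whose event times fell in its own window. The windows and fractions were not preserved, and no external cohort supplies a baseline survival curve. The likelihood of the coefficients cannot then be evaluated. We ask whether they can still be learned efficiently.

The closest work is that of Zilberstein et al. (2026), whose model we adopt. With the baseline, the intervals, and the retention probabilities all known, they prove that the true parameter is the only stationary point of the population loss. They deduce that projected *stochastic gradient descent (SGD)* has squared error $O(1/n)$. Their constant comes from a compactness argument, so its dependence on the dimension is not quantified. Classical estimators allow an unknown baseline, but they use information about the selection and their guarantees are asymptotic. In learning theory, Kouridakis et al. (2026) handle unknown intervals in polynomial time, for uncensored linear regression with Gaussian noise. Appendix A discusses these literatures further.

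**Our contributions.** Our main result (Theorem 2) is a polynomial-time estimator that is given neither the baseline nor the truncation mechanism and satisfies

$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2=O\Big(K^6\,\frac{d+\log n}{n}\Big).$$

Here $\Sigma$ is the covariance of the covariates among individuals who complete follow-up. The hidden constant depends only on a bound $B$ on the risk scores and a lower bound $\alpha$ on retention and follow-up probabilities. For fixed $B$, it is polynomial in $1/\alpha$. The theorem covers the two instances on which Zilberstein et al. exhibit a spurious local minimum and a flat profile loss.

We next allow the retention probability to be any measurable function of the event time. The coefficients may then be unidentifiable (Theorem 5). Under a quantitative identifiability condition, we again obtain the rate $(d+\log n)/n$ in polynomial time (Theorem 3). For covariate effects bounded away from zero, this condition holds uniformly in $d$ for log-concave covariates and for covariates with two independent blocks (Proposition 1).

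Finally, error of order $d/n$ is unavoidable even with a known baseline and complete data (Theorem 4). For $d\ge\log n$ and fixed $K,B,\alpha$, not knowing the baseline and the truncation therefore costs only a constant factor. For fixed $d$, our bound is a factor $\log n$ above the rate of SGD with full knowledge.

## 2 Preliminaries

An individual has covariates $x\in\mathbb R^d$, an event time $T^*$, and a censoring time $C\in[0,\infty]$. Given $x$, the two times are independent, and $T^*$ has hazard $h_0(t)e^{x^\top\theta^*}$. The baseline $h_0$ is positive and locally integrable, and $H_0(t)=\int_0^th_0$ tends to infinity. Given $(x,T^*,C)$, the individual is retained with probability $\rho(T^*)$, where $\rho$ is measurable.

We observe $n\ge2$ independent retained individuals $(x_i,T_i,\delta_i)$, with $T_i=\min(T_i^*,C_i)$ and $\delta_i=\mathbb 1\{T_i^*\le C_i\}$. Probabilities refer to retained individuals unless we say otherwise. Write $z_i=x_i^\top\theta^*$ and $\lambda_i=e^{z_i}$, and let $\nu(dt)=\rho(t)h_0(t)\,dt$. The functions $h_0,\rho$ and the law of $(x,C)$ are unknown.

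**Definition 1 (Interval truncation).** The truncation is *$K$-interval* if $\rho=\sum_{k=1}^Kq_k\mathbb 1_{\mathcal T_k}$ for disjoint, possibly unbounded intervals $\mathcal T_k$ and weights $q_k\in[0,1]$. The learner knows only $K$, which may be an upper bound.

**Assumption 1 (Bounded risk scores).** We have $\mathbb E\|x\|_2^2<\infty$. A known compact convex set $\Theta\ni\theta^*$ and a known $B\ge1$ satisfy $\sup_{\theta\in\Theta}|x^\top\theta|\le B$ almost surely.

**Assumption 2 (Retention and follow-up).** For a known time $\tau$ and a known $\alpha\in(0,1/2]$,

$$\int_0^\tau e^{-H_0}d\nu\ge\alpha,\qquad\int_\tau^\infty e^{-H_0}d\nu\ge\alpha,\qquad\mathbb P(C>\tau)\ge\alpha.$$

The integrals are the probabilities that an individual with risk score zero is retained and fails before or after $\tau$. We measure error by

$$\|v\|_\Sigma^2=v^\top\Sigma v,\qquad\Sigma=\operatorname{Cov}(x\mid T>\tau).$$

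Centering is necessary because an unknown baseline absorbs any intercept.

These assumptions lose little generality. Consider a model of Zilberstein et al. with $\operatorname{Cov}(x)\succ0$. They assume $\mathbb P(\delta=1\mid x)>0$ almost surely. Discard observations with $\|x\|_2$ above a large threshold, which preserves the model, and take $\tau$ slightly beyond the left endpoint of the support of $\nu$. Both assumptions then hold for some $B,\alpha$, and $\Sigma\succ0$.

A *constant* is a number determined by $B,\alpha$ that lies in $[\alpha^p,\alpha^{-p}]$ for some $p$ depending only on $B$. The symbols $\lesssim,\gtrsim$ hide constants. We write $[w]_a^b$ for $w$ clipped to $[a,b]$. Running times count real arithmetic and elementary functions. We assume that convex quadratics can be minimized over $\Theta$ in polynomial time, as for a ball or polytope. Solving the convex programs below to additive accuracy $1/n$ changes only the constants.

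## 3 Main results

The first approach to try is to maximize the likelihood over the coefficients and the unknown functions together. The following example shows why we take a different route.

**Example 2 (A flat likelihood on a learnable instance).** Let $x$ be uniform on $\{0,1\}$, with $h_0=1$, $\theta^*=\log2$, $\rho=\mathbb 1_{(0,1)}$, and no censoring. Zilberstein et al. prove that the population loss, minimized over the baseline, is constant and suboptimal on $\theta\le0$. Yet our assumptions hold with $\Theta=[-1,1]$, $K=B=1$, $\tau=1/2$, and $\alpha=1/5$.

**Proof overview.** The argument has three steps. First, the hazard of a retained individual is an increasing analytic function of the risk score, however irregular $h_0$ and $\rho$ are (Lemma 1). A basis of size $O(\log n)$ therefore suffices to approximate it (Lemma 2). Second, one pass of least-squares regressions over the event times estimates the retained event-time distributions (Theorem 1). We analyze this pass with a convex potential (Lemmas 3 and 4). Third, we compare each individual with a reference individual, so that $\rho$ cancels (Lemma 5). The shape of the resulting curve reveals their hazard ratio (Lemma 6), and linear regression then gives $\theta^*$.

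### 3.1 Hazards of retained individuals

As in Zilberstein et al., we use the fact that $H_0(T^*)$ is a reweighted exponential variable. Define

$$\rho_t(y)=\rho\big(H_0^{-1}(H_0(t)+y)\big),\qquad G_t(\lambda)=\int_0^\infty e^{-\lambda y}\rho_t(y)\,dy,\qquad g_t(z)=\frac1{G_t(e^z)}.$$

Let $F_z$ be the distribution function of $T^*$ for a retained individual with risk score $z$. With respect to $\nu$, its density is $p_z(t)=g_0(z)e^{-e^zH_0(t)}$ and its hazard is $g_t(z)$.

Put $I=[-B-1,B+1]$. For $M\ge2$, let $\mathcal A$ consist of the functions $\mu$ that are holomorphic with $|\mu|\le M$ on the complex $1/M$-neighborhood of $I$, and are real with $\mu,\mu'\ge1/M$ on $I$. This class is convex.

**Lemma 1.** There is a constant $M$, computable from $B,\alpha$, such that for all $t\le\tau$ and $z,z'\in[-B,B]$:

(a) $g_t\in\mathcal A$, and $g_t/a\in\mathcal A$ for every $a\in[g_t(-B),g_t(B)]$;

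(b) $H_0(\tau)\le M$, $\;1/M\le F_z(\tau)\le1-1/M$, and $p_z(t)/p_{z'}(t)\le M$.

We fix this $M$. We will need to invert $\mu\in\mathcal A$ at noisy values, which may lie outside its range. Let $\mu^{-1}(w)$ be the point of $I$ where $\mu$ is closest to $w$. To smooth this map, we use Ehrenpreis's cutoff construction (see Hörmander, 1983, Chapter 1). Set $m=\lceil\log_2n\rceil$, and let $\chi$ be the convolution of $\mathbb 1_{[-B-1/2,B+1/2]}$ with $m+1$ uniform densities on $[-\frac1{4(m+1)},\frac1{4(m+1)}]$. Define

$$\Gamma_{\mu,\psi}(w)=\psi(0)+\int_0^{\mu^{-1}(w)}\chi(v)\psi'(v)\,dv,\qquad\varphi_j(w)=\cos\big(\pi j[w]_0^M/M\big).$$

We write $\Gamma_\mu$ when $\psi$ is the identity.

**Lemma 2.** There is a computable $J\lesssim\log n$ with the following property. If $\mu\in\mathcal A$, and $\psi$ is in $\mathcal A$ or is the identity, then some linear combination of $\varphi_0,\dots,\varphi_J$ is within $1/n$ of $\Gamma_{\mu,\psi}$ uniformly on $\mathbb R$.

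We measure the discrepancy between $w$ and $\mu(z)$ by the potential

$$\Phi_\mu(z,w)=\int_I\chi(v)\big(\operatorname{sgn}(v-z)\,(w-\mu(v))\big)_+\,dv.$$

This is a matching loss (Auer et al., 1995), written as a mixture of threshold losses in the manner of Schervish (1989). Its convexity in the *link* $\mu$ will let us follow a hazard that changes over time.

**Lemma 3.** For $|z|\le B$, the potential is nonnegative, is jointly convex in $(\mu,w)\in\mathcal A\times\mathbb R$, and vanishes at $w=\mu(z)$. Its derivative in $w$ is $\Gamma_\mu(w)-z$, which is $M$-Lipschitz. For all $\psi\in\mathcal A$,

$$\big(\Gamma_{\mu,\psi}(w)-\psi(z)\big)^2\lesssim\Phi_\mu(z,w).$$

### 3.2 Learning the retained distributions

We run the least-squares hazard estimator of Aalen (1980), feeding its past output back as additional covariates. Let $t_1<t_2<\cdots$ be the observed event times, with $t_k=\infty$ if there are fewer than $k$. Let $i_k$ be the individual who fails at $t_k$, and define

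$$R_k=\{i:T_i\ge t_k\},\qquad S=\{i:T_i>\tau\},\qquad\eta_k=\frac2{k+2},\qquad D=d+J+1.$$

> **Algorithm 1: Recursive Aalen regression**
>
> 1. Set $w_{0,i}=0$ for all $i$.
> 2. For $k=1,2,\dots$, while $t_k\le\tau$:
>    - Let $\Pi_k$ be the orthogonal projection in $\mathbb R^{R_k}$ onto the span of the $d$ covariate columns and the columns $(\varphi_j(w_{k-1,i}))_{i\in R_k}$, $0\le j\le J$.
>    - Set $\xi_k=\Pi_k\mathbf 1_{i_k}$, where $\mathbf 1_{i_k}$ is the coordinate vector of $i_k$.
>    - Set $w_{k,i}=(1-\eta_k)w_{k-1,i}+\eta_k|R_k|\xi_{k,i}$ for $i\in R_k$.
> 3. For $i\in S$ and $t\le\tau$, put $\hat\Lambda_i(t)=\sum_{t_k\le t}\xi_{k,i}$ and return $\hat F_i(t)=1-\exp(-\max_{s\le t}\hat\Lambda_i(s))$.

For the analysis only, set $t_0=0$, $R_0=\{1,\dots,n\}$, and $\mu_0=g_0$. When $t_k\le\tau$, define

$$\gamma_k=\frac{|R_k|\,g_{t_k}}{\sum_{i\in R_k}g_{t_k}(z_i)},\qquad\mu_k=(1-\eta_k)\mu_{k-1}+\eta_k\gamma_k\qquad(k\ge1).$$

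Both belong to $\mathcal A$. Let $\Psi_k=\sum_{i\in R_k}\Phi_{\mu_k}(z_i,w_{k,i})$ if $t_k\le\tau$, and $\Psi_k=0$ otherwise.

The gradient of $\Psi_k$ is a function of $w_{k,i}$ minus a linear function of $x_i$. It is thus nearly orthogonal to the residual of the next regression. This orthogonality principle comes from work on single-index models (Kalai and Sastry, 2009; Gollakota et al., 2023). Censoring merely deletes nonnegative terms from the sum.

**Lemma 4.** For $0\le k\le n$, we have $\mathbb E\Psi_k\lesssim nD/(k+1)$.

**Theorem 1 (Estimation of the retained distributions).** Let $\varepsilon_i=\sup_{t\le\tau}|\hat F_i(t)-F_{z_i}(t)|$. Under Assumptions 1 and 2, for any measurable $\rho$, Algorithm 1 uses $O(n^2D^2)$ operations and satisfies

$$\mathbb E\sum_{i\in S}\varepsilon_i^2\lesssim d+\log n.$$

### 3.3 Connecting to relative risks

If $S$ is empty, our estimators return any point of $\Theta$. Otherwise, draw a reference individual $u$ uniformly from $S$. Let $U$ be the quantile function of $H_0(T^*)$ when $T^*\sim F_{z_u}$. Then

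$$F_{z_i}(t)=\int_0^{F_{z_u}(t)}r_i(v)\,dv,\qquad r_i(v)=\frac{g_0(z_i)}{g_0(z_u)}e^{-(\lambda_i-\lambda_u)U(v)}.\tag{1}$$

Thus $\log r_i$ is linear in $\lambda_i$ up to a term free of $v$. Estimating $r_i$ pointwise would require differentiation and lose the rate. We estimate only $L_i(v)=\int_0^v\log r_i$, for $0\le v\le v_0:=1/M$.

Let $\hat t(v)$ be the first $t\le\tau$ with $\hat F_u(t)\ge v$, or $\tau$ if there is none. Divide $[0,v_0]$ into $n$ equal cells. Consider functions $r$ that are constant on each cell, take values in $[1/M,M]$, and have total variation at most $M$. Among them, let $\hat r_i$ minimize

$$\max_{v\text{ a cell endpoint}}\Big|\int_0^vr-\hat F_i(\hat t(v))\Big|.$$

This is a linear program. Set $\hat L_i(v)=\int_0^v\log\hat r_i$.

**Lemma 5.** The errors $e_i=n^{-1}+\sup_{v\le v_0}|\hat L_i(v)-L_i(v)|$ satisfy $\mathbb E\sum_{i\in S}e_i^2\lesssim d+\log n$.

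### 3.4 Convergence under interval truncation

Where $\rho$ is constant, $r_i$ is a power of an affine function, with exponent $\beta_i=\lambda_i/\lambda_u-1$. This is a local form of the alternatives of Lehmann (1953). Two finite differences of $L_i$ determine the exponent. Since we do not know where $\rho$ is constant, we try $2K-1$ disjoint blocks and take a median.

Set $h=v_0/(12K)$, $\bar y=Me^B/h$, and $\nabla_hf(v)=f(v+h)-f(v)$. For $y\ge6$, define the elementary functions

$$\omega_j(y)=\int_{[0,1]^j}(y-a_1-\dots-a_j)^{1-j}\,da\quad(j=2,3),\qquad\omega=\omega_3/\omega_2.$$

> **Algorithm 2: Cox regression under unknown interval truncation**
>
> 1. Run Algorithm 1 and compute $\hat L_i$ for $i\in S$.
> 2. For each $i\in S$ and $\ell=0,\dots,2K-2$:
>    - Set $\hat d_j=-h^{-1}\nabla_h^j\hat L_i(6h\ell)$ for $j=2,3$.
>    - Let $\hat y$ minimize $|\hat d_3-\omega(y)\hat d_2|$ over a $1/n$-net of $[6,\bar y]$.
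>    - Set $\hat\beta_{i,\ell}=\hat d_2/\omega_2(\hat y)$.
> 3. Set $\hat\beta_i=\operatorname{median}_\ell\hat\beta_{i,\ell}$ and $\hat z_i=\log\big([1+\hat\beta_i]_{e^{-2B}}^{e^{2B}}\big)$.
> 4. Return $\hat\theta$, where $(\hat\theta,\hat b)$ minimizes $\sum_{i\in S}(x_i^\top\theta-b-\hat z_i)^2$ over $\Theta\times[-B,B]$.

**Lemma 6.** Under $K$-interval truncation, $|\hat\beta_i-\beta_i|\lesssim K^3e_i$ for all $i\in S$.

**Theorem 2 (Efficient learning with unknown baseline and truncation).** Suppose that Assumptions 1 and 2 hold and the truncation is $K$-interval. Given only the sample and $(\Theta,B,\tau,\alpha,K)$, Algorithm 2 returns $\hat\theta$ with

$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\lesssim K^6\,\frac{d+\log n}{n}.$$

For fixed $B$, its running time is polynomial in $n,d,K$, and $1/\alpha$.

In particular, $\theta^*$ is identifiable whenever $\Sigma\succ0$, even if the baseline is not.

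### 3.5 Convergence under arbitrary truncation

For general $\rho$, equation (1) determines the relative risks only up to an increasing affine map. We need this ambiguity to leave the coefficients determined. Write $\|f\|_\tau^2=\mathbb E[f(x)^2\mid T>\tau]$.

**Assumption 3 (Identifiability margin).** For some $\kappa\in(0,1]$, which need not be known, and all $\theta\in\Theta$, $a>0$, $b\in\mathbb R$,

$$\big\|e^{x^\top\theta^*}-ae^{x^\top\theta}-b\big\|_\tau\ge\kappa\|\theta-\theta^*\|_\Sigma.$$

> **Algorithm 3: Cox regression under arbitrary unknown truncation**
>
> 1. Run Algorithm 1 and compute $\hat s_i=2\hat L_i(v_0/2)-\hat L_i(v_0)$ for $i\in S$.
> 2. For each $(a,b)$ in an $n^{-1/2}$-net of $[1,4M^3]\times[e^{-B},e^B]$, let $\theta_{a,b}$ minimize $\sum_{i\in S}\big(x_i^\top\theta-\log([a\hat s_i+b]_{e^{-B}}^{e^B})\big)^2$ over $\Theta$.
> 3. Return the $\theta_{a,b}$ with the smallest value of $\sum_{i\in S}(e^{x_i^\top\theta_{a,b}}-a\hat s_i-b)^2$.

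**Theorem 3 (Efficient learning under arbitrary truncation).** Under Assumptions 1–3, for any measurable $\rho$, Algorithm 3 returns $\hat\theta$ with

$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\frac{d+\log n}{\kappa^4n}.$$

For fixed $B$, its running time is polynomial in $n,d$, and $1/\alpha$.

The margin is free of the dimension in common designs, including discrete ones.

**Proposition 1.** Suppose that the law of $x$ given $T>\tau$ has a density between two constants with respect to a law $P_0$. Assumption 3 holds with $\kappa\gtrsim\sigma$ in either of the following cases.

(a) $P_0$ has a log-concave density, and $x^\top\theta^*$ has standard deviation at least $\sigma$ under $P_0$.

(b) Under $P_0$, the coordinates form two independent blocks, and the contribution of each to $x^\top\theta^*$ has standard deviation at least $\sigma$.

If $\mathbb P(C>\tau\mid x)\ge\alpha$ almost surely, Lemma 1 allows us to take $P_0$ to be the covariate law before truncation.

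## 4 Impossibility results

We first show that the term $d/n$ is needed even in the simplest setting.

**Theorem 4 (A minimax lower bound).** Let $n\ge d\ge3$. There is a family of models with $h_0=\rho=1$ and no censoring, satisfying Assumptions 1–3 with absolute $B,\alpha,\kappa$, on which every estimator has worst-case risk $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\ge cd/n$. Here $c>0$ is absolute.

Next, under arbitrary truncation, the affine ambiguity in Assumption 3 limits every estimator.

**Theorem 5 (The margin cannot be dropped).** Suppose that Assumption 1 holds and $H_0\le\bar H$ wherever $\rho>0$. For any $\theta\in\Theta$, $a>0$, and $b\in\mathbb R$, there is a second model with coefficient $\theta$, baseline $ah_0$, and retention probability proportional to $\rho e^{-bH_0}$. The Kullback–Leibler divergence between the two laws of an observation is at most

$$\frac{\bar H^2}8\,\mathbb E\big[(e^{x^\top\theta^*}-ae^{x^\top\theta}-b)^2\big].$$

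In Example 2, every $\theta>0$ makes this bound zero for suitable $a,b$. A single binary covariate therefore suffices for interval truncation but not for arbitrary truncation. Approximating the second retention function by step functions also shows that the bound in Theorem 2 cannot be independent of $K$.

## 5 Conclusions

Cox regression under outcome-dependent truncation and right censoring can be learned in polynomial time without knowing the baseline or the truncation mechanism. The unfavorable likelihood landscape is an obstacle to local likelihood optimization, but other efficient estimators avoid it.

We have not removed the additive $\log n$, and we do not claim that the powers of $K$ and $\kappa$ are optimal. Our constants grow quickly with $B$, and we have not evaluated the algorithms empirically.

## Appendix A. Additional related work

Daskalakis et al. (2019) give efficient algorithms for linear regression with a known truncation set. Lee et al. (2024) and Kouridakis et al. (2026) study unknown sets. In these regression problems, the untruncated response has a specified parametric law. Our response follows a linear model only after the unknown transformation $\log H_0$, and it is also censored.

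In survival analysis, conditional likelihood methods use the observed truncation times (Finkelstein et al., 1993; Rennert and Xie, 2022). Other likelihood methods model the selection parametrically (Liu et al., 2016). Inverse probability weighting (Mandel et al., 2018; Vakulenko-Lagun et al., 2020) relies on positive retention probabilities, whereas we allow $\rho$ to vanish on whole intervals.

Outcome-dependent selection is known to cancel from density ratios. This is used in the proportional likelihood ratio model (Luo and Tsai, 2012; Chan, 2013), where the exponential tilt is a known function of the outcome. Our tilt is the unknown function $H_0$.

Algorithm 1 draws on the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) and on calibrated multiaccuracy (Gopalan et al., 2023; Gollakota et al., 2023). Its step sizes are the usual Frank–Wolfe ones. Those learning results concern one fixed link and fully observed labels. Here the link and the risk set both change over time. Processing events in time order makes the adaptive features predictable, so we pay only for their number.

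## Appendix B. Further background

Retention depends only on $T^*$, so $T^*$ and $C$ remain conditionally independent given $x$ in the sample. Let $N_i(t)=\mathbb 1\{T_i\le t,\delta_i=1\}$. Let $\mathcal F_t$ be generated by all pairs $(x_i,C_i)$ and by these processes up to time $t$. With respect to $\nu$, the process $N_i$ has intensity

$$\mathbf g_i(t)=\mathbb 1\{T_i\ge t\}\,g_t(z_i).$$

Almost surely no two events coincide. We use three standard facts (Brémaud, 1981; Andersen et al., 1993).

- **(B1)** The processes $N_i-\int\mathbf g_i\,d\nu$ are orthogonal square-integrable martingales with predictable variations $\int\mathbf g_i\,d\nu$.
- **(B2)** On $\{t_k\le\tau\}$, we have $\mathbb P(i_k=i\mid\mathcal F_{t_k-})=\mathbf g_i(t_k)/\sum_j\mathbf g_j(t_k)$.
- **(B3)** Given $\mathcal F_{t_k}$, the variable $E_k=\int_{t_k\wedge\tau}^{t_{k+1}\wedge\tau}\sum_j\mathbf g_j\,d\nu$ is stochastically dominated by a standard exponential.

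We also use the contraction inequality in the form of Meir and Zhang (2003). For independent uniform signs $\sigma_i$, $L$-Lipschitz functions $\phi_i$, any set of vectors $f$, and any function $A$,

$$\mathbb E\sup_f\Big\{\sum_i\sigma_i\phi_i(f_i)+A(f)\Big\}\le\mathbb E\sup_f\Big\{L\sum_i\sigma_if_i+A(f)\Big\}.\tag{2}$$

## Appendix C. Omitted proofs

### Proof of Lemma 1

Assumption 2 gives $e^{-H_0(\tau)}\ge\alpha$, and $G_t(1)\ge\alpha$ for $t\le\tau$. The ranges $y<\alpha/4$ and $y>\log(4/\alpha)$ each contribute at most $\alpha/4$ to $G_t(1)$. Hence $\int_{\alpha/4}^{\log(4/\alpha)}\rho_t\ge\alpha/2$. For $\lambda>0$, it follows that

$$\frac\alpha2\Big(\frac\alpha4\Big)^\lambda\le G_t(\lambda)\le\frac1\lambda,\qquad-G_t'(\lambda)\ge\frac{\alpha^2}8\Big(\frac\alpha4\Big)^\lambda.$$

Thus, on $I$, the function $g_t$ lies between two constants, and $g_t'(z)=-e^zG_t'(e^z)/G_t(e^z)^2\gtrsim1$.

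Within complex distance $1$ of $I$, we have $\operatorname{Re}e^z\ge e^{-B-2}\cos1$. Since $|G_t'(\lambda)|\le(\operatorname{Re}\lambda)^{-2}$, the function $G_t(e^z)$ is holomorphic there, with derivative bounded by a constant. Its modulus therefore stays above a constant on a neighborhood of $I$ of constant radius. Dividing $g_t$ by $a$ changes these bounds by constant factors. This proves (a).

For (b), put $\lambda=e^z$. Then

$$F_z(\tau)\ge\lambda\alpha^\lambda\nu([0,\tau])\ge\lambda\alpha^{\lambda+1},\qquad1-F_z(\tau)=e^{-\lambda H_0(\tau)}\frac{G_\tau(\lambda)}{G_0(\lambda)}\gtrsim1.$$

Finally, $\alpha^\lambda g_0(z)\le p_z(t)\le g_0(z)$ on $[0,\tau]$. Take $M$ large enough for all these explicit bounds. ∎

### Proof of Lemma 2

The function $\chi$ is $C^m$, takes values in $[0,1]$, equals one on $[-B,B]$, and is supported in the interior of $I$. The derivative of each uniform density is a measure of total mass $4(m+1)$ in absolute value. Hence $|\chi^{(k)}|\le(8m)^k$ for $k\le m$.

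Let $a_j$ be the cosine coefficients of $\Gamma_{\mu,\psi}$ on $[0,M]$, which contains $\mu(I)$. For $j\ge1$, integration by parts and the substitution $w=\mu(v)$ give

$$a_j=-\frac2{\pi j}\int_I\chi(v)\psi'(v)\sin\big(\pi j\mu(v)/M\big)\,dv.$$

Define $\mathcal Df=(f/\mu')'$. Integrating by parts $m$ more times gives

$$|a_j|\le\frac2{\pi j}\Big(\frac M{\pi j}\Big)^m\int_I|\mathcal D^m(\chi\psi')|.$$

Fix $v\in I$. The value of $\mathcal D^m(\chi\psi')$ at $v$ is unchanged if we replace $\chi$ by its degree-$m$ Taylor polynomial at $v$. On the complex disc of radius $r=1/(16M^4)$ around $v$, that polynomial is bounded by $e^{8m}$. Cauchy's estimates give $|\psi'|\le2M^2$ and $|\mu''|\le8M^3$ on this disc, so $|\mu'|\ge1/(2M)$ there. Apply Cauchy's estimate $m$ times, shrinking the radius by $r/m$ each time. We obtain

$$|\mathcal D^m(\chi\psi')(v)|\le2M^2e^{8m}(2Mm/r)^m.$$

Consequently $|a_j|\le j^{-1}(c_1m/j)^m$ for a constant $c_1$. With $J=\lceil2c_1m\rceil$, we get $\sum_{j>J}|a_j|\le2^{-m}\le1/n$. The cosine series converges uniformly to the continuous function $\Gamma_{\mu,\psi}$ on $[0,M]$. Since $\Gamma_{\mu,\psi}(w)=\Gamma_{\mu,\psi}([w]_0^M)$, the approximation holds on $\mathbb R$. ∎

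### Proof of Lemma 3

The integrand is a nonnegative multiple of the positive part of a linear function of $(\mu,w)$. It vanishes at $w=\mu(z)$ because $\mu$ is increasing. Differentiation gives

$$\partial_w\Phi_\mu(z,w)=\int_z^{\mu^{-1}(w)}\chi=\Gamma_\mu(w)-z.$$

This is $M$-Lipschitz because $\mu'\ge1/M$. A nonnegative function on $\mathbb R$ with $M$-Lipschitz derivative satisfies $(f')^2\le2Mf$. Therefore

$$|\Gamma_{\mu,\psi}(w)-\psi(z)|=\Big|\int_z^{\mu^{-1}(w)}\chi\psi'\Big|\le2M^2|\Gamma_\mu(w)-z|\le2M^2\sqrt{2M\Phi_\mu(z,w)}.\qquad∎$$

### Proof of Lemma 4

Clearly $\Psi_0\lesssim n$. Fix $1\le k\le n$, work on $\{t_k\le\tau\}$, and write $\eta=\eta_k$. All vectors below are indexed by $R_k$. Set

$$\boldsymbol\gamma_i=\gamma_k(z_i),\qquad\zeta=|R_k|\xi_k-\boldsymbol\gamma,\qquad\mathbf a_i=\Gamma_{\mu_{k-1}}(w_{k-1,i})-z_i.$$

The update can be written as

$$w_{k,i}=(1-\eta)\Big(w_{k-1,i}+\frac\eta{1-\eta}\zeta_i\Big)+\eta\gamma_k(z_i).$$

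Use joint convexity, the identity $\Phi_{\gamma_k}(z_i,\gamma_k(z_i))=0$, and then smoothness. This gives

$$\begin{aligned}\Phi_{\mu_k}(z_i,w_{k,i})&\le(1-\eta)\,\Phi_{\mu_{k-1}}\Big(z_i,w_{k-1,i}+\frac\eta{1-\eta}\zeta_i\Big)\\&\le(1-\eta)\,\Phi_{\mu_{k-1}}(z_i,w_{k-1,i})+\eta\,\mathbf a_i\zeta_i+\frac{M\eta^2}{2(1-\eta)}\zeta_i^2.\end{aligned}$$

Since $R_k\subseteq R_{k-1}$, $\Phi\ge0$, and $\eta\le2/3$, summing yields

$$\Psi_k\le(1-\eta)\Psi_{k-1}+\eta\langle\mathbf a,\zeta\rangle+2M\eta^2\|\zeta\|_2^2.\tag{3}$$

Let $\mathbb E_k$ denote expectation given $\mathcal F_{t_k-}$. This $\sigma$-field determines $t_k,R_k,\Pi_k,\boldsymbol\gamma,\mathbf a$, and $\Psi_{k-1}$. By (B2), $i_k=i$ with conditional probability $\boldsymbol\gamma_i/|R_k|$. Hence

$$\mathbb E_k\zeta=-(\mathrm{Id}-\Pi_k)\boldsymbol\gamma,\qquad\mathbb E_k\|\zeta\|_2^2\le2|R_k|\sum_i\boldsymbol\gamma_i(\Pi_k)_{ii}+2nM^2\lesssim nD,$$

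where we used $\operatorname{tr}\Pi_k\le D$.

The vector $(z_i)$ lies in the span of the covariate columns. Lemma 2 therefore gives $\|(\mathrm{Id}-\Pi_k)\mathbf a\|_2\le n^{-1/2}$, and so

$$|\langle\mathbf a,\mathbb E_k\zeta\rangle|=|\langle(\mathrm{Id}-\Pi_k)\mathbf a,\boldsymbol\gamma\rangle|\le M.$$

Now take expectations in (3), using $\eta\ge1/n$ and $\Psi_k=0$ on $\{t_k>\tau\}$. For a constant $c$,

$$\mathbb E\Psi_k\le\frac k{k+2}\mathbb E\Psi_{k-1}+\frac{cnD}{(k+2)^2}.$$

Multiplying by $(k+1)(k+2)$ and telescoping gives $(k+1)(k+2)\mathbb E\Psi_k\le2\mathbb E\Psi_0+cnDk$. ∎

### Proof of Theorem 1

There are at most $n$ projections, each costing $O(nD^2)$ operations.

For $s\in(t_k,t_{k+1}]$ with $s\le\tau$, let $\Pi(s)$ be the projection built from the risk set at $s$ and the scores $w_{k,i}$. Pad it with zeros to an $n\times n$ matrix. This process is predictable, and $\Pi(t_k)=\Pi_k$. Put $\Lambda_i(t)=\int_0^tg_s(z_i)\,\nu(ds)$. For $i\in S$,

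$$\hat\Lambda_i(t)-\Lambda_i(t)=Z_i(t)-\int_0^t\big((\mathrm{Id}-\Pi)\mathbf g\big)_i\,d\nu,\qquad Z(t)=\int_0^t\Pi\,(dN-\mathbf g\,d\nu).\tag{4}$$

By (B1) and Doob's inequality,

$$\mathbb E\sum_{i=1}^n\sup_{t\le\tau}Z_i(t)^2\le4\,\mathbb E\int_0^\tau\sum_{i,j}\Pi_{ij}^2\,\mathbf g_j\,d\nu\le4MD\,H_0(\tau)\lesssim D.$$

Next consider the drift in (4). By Minkowski's inequality, the vector of its coordinatewise suprema has Euclidean norm at most

$$V=\int_0^\tau\|(\mathrm{Id}-\Pi)\mathbf g\|_2\,d\nu.$$

For $s\in(t_k,t_{k+1}\wedge\tau]$, apply Lemmas 2 and 3 with $\mu=\mu_k$ and $\psi=g_s$. They give $\|(\mathrm{Id}-\Pi(s))\mathbf g(s)\|_2\lesssim\sqrt{\Psi_k+1}$.

By Lemma 1, $\pi_\tau:=\mathbb P(T>\tau)\ge\alpha/M$. Let $\Omega=\{|S|\ge n\pi_\tau/2\}$. On $\Omega$, the total intensity is $\gtrsim n$ throughout $[0,\tau]$, so $\nu((t_k\wedge\tau,t_{k+1}\wedge\tau])\lesssim E_k/n$. Since $\Psi_k$ is $\mathcal F_{t_k}$-measurable, (B3) and Lemma 4 give

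$$\big(\mathbb E[V^2\mathbb 1_\Omega]\big)^{1/2}\lesssim\frac1n\sum_{k=0}^n\big(\mathbb E[(\Psi_k+1)E_k^2]\big)^{1/2}\lesssim\frac1n\sum_{k=0}^n\sqrt{\frac{nD}{k+1}}\lesssim\sqrt D.$$

We have $F_{z_i}=1-e^{-\Lambda_i}$, with $\Lambda_i$ nondecreasing and $\hat\Lambda_i(0)=0$. Hence $\varepsilon_i\le\sup_{t\le\tau}|\hat\Lambda_i(t)-\Lambda_i(t)|$, which proves the bound on $\Omega$. Finally, $\varepsilon_i\le1$, and Chebyshev's inequality gives $\mathbb P(\Omega^c)\le4/(n\pi_\tau)$. The complement therefore contributes at most a constant. ∎

### Proof of Lemma 5

Fix $v\le v_0\le F_{z_u}(\tau)$. For $t<\hat t(v)$ we have $F_{z_u}(t)<v+\varepsilon_u$, so continuity gives $F_{z_u}(\hat t(v))\le v+\varepsilon_u$. Also, either $\hat F_u(\hat t(v))\ge v$ or $\hat t(v)=\tau$. In both cases, $F_{z_u}(\hat t(v))\ge v-\varepsilon_u$.

By Lemma 1(b), the monotone function $r_i$ lies in $[1/M,M]$ on $(0,F_{z_u}(\tau)]$. Equation (1) now gives

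$$\Big|\hat F_i(\hat t(v))-\int_0^vr_i\Big|\le\varepsilon_i+M\varepsilon_u.$$

The cell averages of $r_i$ are feasible for the linear program and have the same integrals as $r_i$ at cell endpoints. Thus $W(v)=\int_0^v(\hat r_i-r_i)$ satisfies

$$\sup_{v\le v_0}|W(v)|\le2\varepsilon_i+2M\varepsilon_u+1/n.$$

Write $\log\hat r_i-\log r_i=f\cdot(\hat r_i-r_i)$, where

$$f=\int_0^1\frac{ds}{(1-s)r_i+s\hat r_i}.$$

The function $f$ is bounded by $M$ and has total variation at most $M^3$. Integration by parts yields

$$|\hat L_i(v)-L_i(v)|=\Big|\int_0^vf\,dW\Big|\le(M+M^3)\sup|W|.$$

So $e_i\lesssim\varepsilon_i+\varepsilon_u+1/n$. Since $u$ is uniform on $S$, we have $\mathbb E[|S|\varepsilon_u^2]=\mathbb E\sum_{i\in S}\varepsilon_i^2$. Theorem 1 completes the proof. ∎

### Proof of Lemma 6

For $y\ge6$, the integral definitions give

$$\frac1y\le\omega_2\le\frac1{y-2},\qquad\frac1{y^2}\le\omega_3\le\frac1{(y-3)^2},$$

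$$0\le-(\log\omega_2)'\le\frac1{y-2}\le\frac3{2y},\qquad\frac2y\le-(\log\omega_3)'\le\frac2{y-3}.$$

Therefore

$$\frac2{3y}\le\omega\le1,\qquad\frac1{3y^2}\le-\omega'\le1,\qquad|(1/\omega_2)'|\le\frac32.\tag{5}$$

Under $F_{z_u}$, the intervals with $q_k>0$ map to at most $K$ consecutive pieces of $(0,1)$. At least $K$ of the $2K-1$ blocks $(6h\ell,6h(\ell+1))$ therefore lie inside a single piece. These blocks form a majority, so it suffices to bound $|\hat\beta_{i,\ell}-\beta_i|$ for each of them.

On the piece corresponding to $\mathcal T_k$, we have $dv=q_kg_0(z_u)e^{-\lambda_uU}dU$. Integrating shows that, for some number $v^*$,

$$v^*-v=\frac{q_kg_0(z_u)}{\lambda_u}e^{-\lambda_uU(v)}\in(0,Me^B].$$

This holds throughout the block, so $y=(v^*-6h\ell)/h$ lies in $[6,\bar y]$. By (1), $\log r_i(v)-\beta_i\log(v^*-v)$ is constant on the block. Hence $L_i^{(j)}(v)=-\beta_i(v^*-v)^{1-j}$ for $j=2,3$, and

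$$-h^{-1}\nabla_h^jL_i(6h\ell)=\beta_i\,\omega_j(y).$$

Put $e=8e_i/h$. Then $|\hat d_j-\beta_i\omega_j(y)|\le e$, so $|\hat d_3-\omega(y)\hat d_2|\le2e$. Since $|\hat d_2|\le2\log M$, moving to the nearest net point adds at most $2(\log M)/n\le e$. The choice of $\hat y$ thus gives

$$|\hat d_2|\,|\omega(\hat y)-\omega(y)|\le5e.$$

By (5), $|\hat d_2|\,|\hat y-y|\le15\bar y^2e$. Consequently,

$$|\hat\beta_{i,\ell}-\beta_i|\le|\hat d_2|\Big|\frac1{\omega_2(\hat y)}-\frac1{\omega_2(y)}\Big|+\frac e{\omega_2(y)}\le24\bar y^2e\lesssim K^3e_i.\qquad∎$$

### Proof of Theorem 2

We first compare empirical and population norms, using the offset method of Liang et al. (2015). For a function $f$ of one observation, let $f_i$ be its value at observation $i$, and write

$$\|f\|^2=\mathbb Ef^2,\qquad\|f\|_n^2=\frac1n\sum_if_i^2,\qquad\mathcal R_nf=\frac1n\sum_i\sigma_if_i.$$

Let $\mathcal H$ be a class bounded by a constant. Symmetrization with an independent sample, followed by (2), gives a constant $c_2$ such that

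$$\begin{aligned}\mathbb E\sup_{\mathcal H}\big(\|f\|^2-2\|f\|_n^2\big)&=\mathbb E\sup_{\mathcal H}\big(2(\|f\|^2-\|f\|_n^2)-\|f\|^2\big)\\&\le\mathbb E\sup_{\mathcal H}\big(4\mathcal R_n(f^2)-\|f\|^2\big)\\&\le\mathbb E\sup_{\mathcal H}\big(c_2\mathcal R_nf-\|f\|^2\big).\end{aligned}\tag{6}$$

If $\mathcal V\subset L^2$ is a linear space of dimension at most $k$, completing the square in an orthonormal basis gives, for $a,b>0$,

$$\mathbb E\sup_{\mathcal V}\big(a\mathcal R_nf-b\|f\|^2\big)\le\frac{a^2k}{4bn}.\tag{7}$$

By Lemma 6, $|\hat z_i-(z_i-z_u)|\lesssim K^3e_i$. Let $Y=\mathbb 1\{T>\tau\}$ and

$$\hat f=Y\big(x^\top(\hat\theta-\theta^*)-\hat b+z_u\big).$$

The pair $(\theta^*,z_u)$ is feasible in step 4, so

$$n\|\hat f\|_n^2\le4\sum_{i\in S}(\hat z_i-z_i+z_u)^2\lesssim K^6\sum_{i\in S}e_i^2.$$

The function $\hat f$ belongs to the fixed class $\{Y(x^\top(\theta-\theta^*)-b):\theta\in\Theta,\ |b|\le2B\}$. This class is bounded by $4B$ and spans at most $d+1$ dimensions. Equations (6) and (7) and Lemma 5 give $\mathbb E\|\hat f\|^2\lesssim K^6D/n$. The risk bound follows because $\|\hat f\|^2\ge\pi_\tau\|\hat\theta-\theta^*\|_\Sigma^2$.

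After Algorithm 1, the procedure solves at most $n$ linear programs with $O(n)$ variables and constraints. It then performs $O(nK)$ searches over $\lesssim nK$ points each, and solves one convex least-squares problem. Its running time is therefore polynomial. ∎

### Proof of Theorem 3

By (1),

$$s_i:=2L_i(v_0/2)-L_i(v_0)=A(\lambda_i-\lambda_u),\qquad A=\int_0^{v_0/2}\big(U(v+v_0/2)-U(v)\big)\,dv.$$

The density of $H_0(T^*)$ is at most $g_0(z_u)\le M$, so the integrand is at least $v_0/(2M)$. It is at most $H_0(\tau)\le M$. Thus $1/A\in[1,4M^3]$. Also, $|\hat s_i-s_i|\le3e_i$.

Index vectors by $S$, let $X$ be the corresponding design matrix, and apply functions coordinatewise. Put $\mathcal E^2=1+\sum_{i\in S}e_i^2$. At the net point $(a,b)$ nearest to $(1/A,\lambda_u)$, we have $\|a\hat s+b-\lambda\|_2\lesssim\mathcal E$. The clipped logarithm is $e^B$-Lipschitz and $\theta^*$ is feasible, so $\|X\theta_{a,b}-X\theta^*\|_2\lesssim\mathcal E$. The criterion in step 3 is therefore $\lesssim\mathcal E^2$ at this point, and hence at the selected point. Substituting $s=A(\lambda-\lambda_u)$ gives

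$$\|e^{X\hat\theta}-a'\lambda-b'\|_2\lesssim\mathcal E\tag{8}$$

for some $a'\in[1/(4M^3),4M^3]$ and $|b'|\lesssim1$.

We now pass to the population. Write $z=x^\top\theta^*$, and let $\Delta_\theta$ be $x^\top(\theta-\theta^*)$ minus its conditional mean given $T>\tau$. For a large constant $c_3$, let $\mathcal H$ consist of the functions

$$f=Y(e^{z+\Delta_\theta}-ae^z-b),\qquad\theta\in\Theta,\quad a\in[1/c_3,c_3],\quad|b|\le c_3.$$

Rescale (8) by a factor in $[e^{-2B},e^{2B}]$. By Lemma 5, this gives $\hat f\in\mathcal H$ with parameter $\hat\theta$ and $\mathbb E\|\hat f\|_n^2\lesssim D/n$.

Decompose $f=Ye^z(e^{\Delta_\theta}-1)+l$, where $l\in\operatorname{span}\{Y,Ye^z\}$. Assumption 3, applied to $-f/a$, gives $\|f\|\gtrsim\kappa\|Y\Delta_\theta\|$. The triangle inequality gives $\|l\|\lesssim\|f\|+\|Y\Delta_\theta\|$. For a constant $c_4$, therefore,

$$\|f\|^2\ge c_4\kappa^2\big(\|Y\Delta_\theta\|^2+\|l\|^2\big).\tag{9}$$

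Insert (9) into the last line of (6), and take the suprema over $\theta$ and $l$ separately. In the first, (2) replaces $Ye^z(e^{\Delta_\theta}-1)$ by a constant times $Y\Delta_\theta$, since $|\Delta_\theta|\le4B$. Apply (7) in dimensions $d$ and $2$ to get

$$\mathbb E\|\hat f\|^2\lesssim\frac Dn+\frac{d+2}{\kappa^2n}.$$

Since $\|Y\Delta_\theta\|^2=\pi_\tau\|\theta-\theta^*\|_\Sigma^2$, a second use of (9) proves the bound. The net has $\lesssim n$ points, so the running time is polynomial. ∎

### Proof of Proposition 1

Second moments and variances change by constant factors between the two laws, so we work under $P_0$. Fix $\theta,a,b$. Let $f$ be $e^{x^\top\theta^*}-ae^{x^\top\theta}-b$, which we may rescale by a factor in $[e^{-B},e^B]$.

(a) Write the centered versions of $x^\top\theta^*$ and $x^\top\theta$ as $\beta_*^\top w$ and $\beta^\top w$, with $w$ isotropic and log-concave in $\mathbb R^2$. If $d=1$, add an independent Gaussian coordinate. Then $\sigma\le\|\beta_*\|_2\le B$ and $\|\beta\|_2\le B$. The density of $w$ is at most an absolute constant $c_0$ (Lovász and Vempala, 2007). After rescaling,

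$$f(w)=e^{\beta_*^\top w}-a'e^{\beta^\top w}-b'.$$

This function solves $\partial_j(\partial_j-\beta_{*,j})(\partial_j-\beta_j)f=0$ for $j=1,2$. Solutions of this system are combinations of products of fundamental solutions of the two ordinary differential equations. They are analytic, and they depend continuously on $(\beta,\beta_*)$ and on the nine initial values $\partial_1^k\partial_2^lf(0)$, $0\le k,l\le2$. Let $N$ be the Euclidean norm of these values.

The solutions with $N=1$ and $\|\beta\|_2,\|\beta_*\|_2\le B$ form a compact family in the uniform norm on the disc $\|w\|_2\le2$. Each has a zero set of measure zero. By compactness, there is $c_B>0$ such that each has absolute value at most $c_B$ on a subset of the disc of area at most $1/(4c_0)$. The disc has probability at least $1/2$ by Markov's inequality. By homogeneity, $\|f\|\ge c_BN/2$. Finally,

$$\nabla^2f(0)-\nabla f(0)\beta^\top=\beta_*(\beta_*-\beta)^\top.$$

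Hence $\sigma\|\beta-\beta_*\|_2\lesssim N\lesssim\|f\|$, as required.

(b) For each block $j$, exponentiate its contribution to $x^\top\theta^*$ and normalize the result to have mean one. Call this $1+U_j$, and define $1+V_j$ likewise from $\theta$. By independence, each contribution ranges over an interval of length at most $2B$. These variables therefore lie in $[e^{-2B},e^{2B}]$, and $\|U_j\|\gtrsim\sigma$. After rescaling,

$$f=(1+U_1)(1+U_2)-a'(1+V_1)(1+V_2)-b'.$$

The components $U_1-a'V_1$, $U_2-a'V_2$, and $U_1U_2-a'V_1V_2$ are centered and orthogonal, so each has norm at most $\|f\|$. Moreover,

$$U_1(U_2-V_2)=(U_1U_2-a'V_1V_2)-(U_1-a'V_1)V_2.$$

Independence gives $\sigma\|U_2-V_2\|\lesssim\|f\|$, and the same holds for the first block. Taking logarithms shows that $x^\top(\theta-\theta^*)$ has standard deviation $\lesssim\|f\|/\sigma$. ∎

### Proof of Theorem 4

Let $x=(\sigma_1,\sigma_2,\sigma_3\mathbf 1_j)$, where the three signs and the index $j\in\{1,\dots,d-2\}$ are independent and uniform. Take $\Theta=[-1,1]^d$, $B=3$, $\tau=\log2$, and $\alpha=1/2$. Consider the parameters

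$$\theta^*=(1,1,\pm\epsilon,\dots,\pm\epsilon),\qquad\epsilon=\tfrac14\sqrt{(d-2)/n}.$$

Proposition 1(b) gives an absolute margin. Also, $\Sigma\succeq c\operatorname{Cov}(x)\succeq c\,\mathrm{Id}/(d-2)$ for an absolute $c>0$.

Two exponential laws whose log-rates differ by $s\in[-1,1]$ have divergence at most $s^2$. Flipping one sign in $\theta^*$ thus gives divergence at most $4n\epsilon^2/(d-2)=1/4$ between the sample laws. By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior, every estimator therefore gets each sign wrong with probability at least $1/4$. Summing over coordinates, as in Assouad's lemma, gives an average risk of at least $c\epsilon^2/4$, which is of order $d/n$. ∎

### Proof of Theorem 5

The function $\rho e^{-bH_0}$ is bounded, so a positive multiple of it is a valid retention probability. Keep the conditional censoring law unchanged. Choose the new population covariate law by reweighting the original retained law by the inverse of the new inclusion probability. That probability is bounded below by Assumption 1. The two models then have the same retained law of $(x,C)$.

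Given $x$, both retained event-time laws belong to the exponential family proportional to $e^{-sH_0}d\nu$. Their parameters are $s=e^{x^\top\theta^*}$ and $s'=ae^{x^\top\theta}+b$. The second derivative of the log-partition function is a variance of $H_0$, so it is at most $\bar H^2/4$. The conditional divergence is therefore at most $\bar H^2(s-s')^2/8$. Averaging over $x$ proves the claim, since censoring cannot increase the divergence. ∎
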